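# A SHORT PROOF OF THE ERROR BOUND FOR APPROXIMATE BAYESIAN COMPRESSED SENSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Carmi, Gurfil, Kanevsky and Ramabhadran bounded the Kullback–Leibler error of approximate Bayesian compressed sensing in terms of the trace of the computed covariance. In this note we derive their theorem from one pointwise estimate and one application of the Cauchy–Schwarz inequality. The log-ratio of the two priors is written as a quadratic form that is nonnegative at the signal and nonpositive at its estimate, and these two signs carry the whole argument. The same estimate covers a case left out of the original proof, in which the sparseness update changes the signs of the estimate.

## 1. INTRODUCTION

Compressed sensing (CS) recovers a sparse vector from few linear measurements, typically by penalizing its $l_1$ norm [1]. Bayesian CS places the penalty in a prior and returns a posterior probability density function (pdf) [2]. This posterior is usually intractable, so one needs both an approximation and a bound on its error.

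The approximate Bayesian CS (ABCS) method of [3] starts from a *semi-Gaussian* prior, whose exponent is a multiple of the squared $l_1$ norm. Freezing the signs of the signal at those of an estimate makes the posterior Gaussian, and a Kalman update then computes it. Related filters appear in [4]. The main result of [3], its Theorem 2, bounds the divergence between the approximate and exact posteriors. A bound on this discrepancy is also announced in the abstract of [5], whose full text we have not seen. General stability theorems for posteriors [6, 7] involve the evidence and norms taken under the prior, rather than the computed covariance. The only proof of the ABCS theorem known to us is that of [3, Appendix B].

In this note we give a shorter one. It occupies Appendix A and invokes no result of [3]. The remaining material concerns the constants and the choice of signs, and the proof does not depend on it.

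## 2. THE ERROR BOUND

This section defines the two posteriors, states the theorem and compares the proofs.

### 2.1. Bayesian Estimation

A signal $\beta\in\mathbb R^n$ is observed linearly in Gaussian noise. The observations are fixed throughout, and we suppress the conditioning on them. Before sparseness is imposed, the posterior has the form

$$p'(\beta)\propto\exp\left(-\tfrac12(\beta-b)^TJ(\beta-b)\right)\tag{1}$$

where $b$ is the current estimate and the information matrix $J$ is positive semidefinite.

### 2.2. Exact and Approximate Semi-Gaussian Priors

Let $\operatorname{sign}(x)$ be the row vector of signs of $x$, with any fixed value in $[-1,1]$ assigned to zero entries. For all $x,z\in\mathbb R^n$,

$$|\operatorname{sign}(z)\,x|\le\|x\|_1=\operatorname{sign}(x)\,x.\tag{2}$$

Given $\sigma>0$ and a fixed row of signs $\hat H$, the exact and approximate posteriors are [3, Eq. (24)]

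$$p(\beta)\propto e^{-\|\beta\|_1^2/(2\sigma^2)}\,p'(\beta),\qquad \hat p(\beta)\propto e^{-(\hat H\beta)^2/(2\sigma^2)}\,p'(\beta).\tag{3}$$

As in [3], $\hat p$ is taken to be a proper pdf. Denote its expectation operator, mean and covariance by $\hat E$, $\hat\beta$ and $\hat P$, and put

$$t=\operatorname{Tr}(\hat P)=\hat E\|\beta-\hat\beta\|_2^2 .$$

The analysis in [3] takes $\hat H$ to carry the signs of $\hat\beta$ (see the line preceding its Eq. (26)). Its implied constant depends on $n$ and on the norm of $\hat\beta$ (see its Eq. (28)). The following statement makes both points explicit.

**Theorem 1 (ABCS Error Bound; Theorem 2 of [3])** *If $\hat H=\operatorname{sign}(\hat\beta)$, then*

$$\mathrm{KL}(\hat p\,\|\,p)\le\frac{n}{2\sigma^2}\sqrt{t\left(t+4\|\hat\beta\|_2^2\right)}.\tag{4}$$

*In particular,*

$$\mathrm{KL}(\hat p\,\|\,p)=\mathcal O\left(\sigma^{-2}\max\left\{\operatorname{Tr}(\hat P),\operatorname{Tr}(\hat P)^{1/2}\right\}\right)\tag{5}$$

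*for all $\sigma$ and $\hat P$, with implied constant $n(\tfrac12+\|\hat\beta\|_2)$.*

See Appendix A for the proof.

The recursion in [3, Eqs. (7), (8)] reads its signs from $b$, the estimate *before* the sparseness update. These need not be the signs of $\hat\beta$, in which case the identity $\hat H\hat\beta=\|\hat\beta\|_1$ used in the original proof can fail. Our pointwise estimate still applies.

**Theorem 2 (Signs Taken Before the Update)** *If $\hat H=\operatorname{sign}(b)$ and $\kappa=(1+\|b\|_1^2/\sigma^2)^{1/2}$, then (5) holds with implied constant $n\kappa(\kappa/2+\|b\|_2)$.*

This is shown in Appendix B.

### 2.3. Discussion

The original proof [3, Eqs. (25)–(31)] is elementary but has several stages. It splits the divergence into three terms and estimates each separately. The term $\hat E(\hat H\beta)^2$ is bounded below by Jensen's inequality. The term $\hat E\|\beta\|_1^2$ is bounded above by the triangle inequality, an expansion of the square, a comparison of norms and a second use of Jensen's inequality. A final argument orders the two normalizing constants.

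Appendix A keeps the two exponents together in one quadratic form. Inequality (2) at $\beta$ removes the normalization. The same inequality at $\hat\beta$ produces a difference of squares, which factors. Expectations are needed only in the last line, and both regimes of (5) come from the single product in (4).

The observation that the normalization has a favorable sign is due to [3]. Subtracting a term that is nonpositive because a choice was optimal for the estimate is the standard device for bounding the excess risk of plug-in decision rules [8, Ch. 2]. Factoring a difference of squares before applying Cauchy–Schwarz is also familiar, for instance from [6, Remark 4]. Our contribution is to see that these suffice here.

The argument also retains the explicit constants of [3], which can be better than (4) when $\hat\beta$ is sparse. With $\delta=\beta-\hat\beta$, the factored expression in (9) below equals

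$$\delta^TA\delta+2(S\delta)(S\hat\beta)-2(\hat H\delta)\|\hat\beta\|_1 .$$

The first two terms have means at most $nt$ and $2\sqrt{nt}\,\|\hat\beta\|_1$, and the third has mean zero. Thus $\mathrm{KL}(\hat p\,\|\,p)\le\sigma^{-2}\big(nt/2+\sqrt{nt}\,\|\hat\beta\|_1\big)$, which is exactly the bound reached in [3, Eqs. (28)–(31)].

### 2.4. Simple Examples

Two examples show that the stated dependence of the constants on the estimate and on $\sigma$ cannot be dropped. Take $n=2$ and $\hat H=(1,1)$, and write $x_\pm=\max\{\pm x,0\}$. Then $p\propto e^{-D}\hat p$ with $D=2\sigma^{-2}(\beta_1\beta_2)_-$. Since $D$ vanishes on the positive quadrant,

$$\mathrm{KL}(\hat p\,\|\,p)=\hat ED+\log\hat Ee^{-D}\ge\hat ED+\log\int_{[0,\infty)^2}\hat p .\tag{6}$$

*Dependence on the estimate.* For $M>0$ let $\hat\beta=(M,\sigma/2)^T$ and $\hat P=\sigma^2I/4$. This posterior arises from $J=\sigma^{-2}(4I-\hat H^T\hat H)$ and $b=\hat\beta+\frac12(\hat H\hat\beta)\hat H^T$, so $b$ and $\hat\beta$ both have signs $\hat H$. Put $\gamma=E(1+\xi)_->0$, where $\xi$ is standard normal. Independence gives

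$$\hat ED\ge2\sigma^{-2}\,\hat E(\beta_1)_+\,\hat E(\beta_2)_-\ge\gamma M/\sigma ,$$

so the divergence is at least $\gamma M/\sigma-\log4$ by (6). Here $\sigma^{-2}t=1/2$ and $\sigma^{-2}\sqrt t=1/(\sqrt2\sigma)$. Letting $\sigma\to0$ shows that a bound of the form (5), uniform in $\sigma$, needs the square root and a constant growing at least linearly in $M$.

*Dependence on $\sigma$ after a sign change.* Let $b=(5,1)^T$ and $J=\sigma^{-2}I$. Then $\hat\beta=(3,-1)^T$ and $\hat P=\sigma^2(I-\hat H^T\hat H/3)$, whence $\hat ED\ge-2\sigma^{-2}\hat E[\beta_1\beta_2]\ge6\sigma^{-2}$. On the square $[3,3+\sigma]\times[0,\sigma]$ we have

$$\hat p\ge\frac{\sqrt3}{2\pi\sigma^2}\exp\left(-\frac{1+3\sigma+3\sigma^2}{\sigma^2}\right).$$

By (6), the divergence is at least $5\sigma^{-2}-3\sigma^{-1}-5$. But $t=4\sigma^2/3$, so $\sigma^{-2}\max\{t,\sqrt t\}$ has order $\sigma^{-1}$ as $\sigma\to0$. The constant in Theorem 2 must therefore depend on $\sigma$.

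## 3. CONCLUSIONS

The ABCS error bound follows from applying (2) at the signal and at its estimate, factoring, and using Cauchy–Schwarz. When the update changes signs, the bound survives with a constant that in general must depend on the prior variance.

## Appendix

## A. PROOF OF THEOREM 1

**Proof** For each $\beta$ let $S=\operatorname{sign}(\beta)$ and $A=S^TS-\hat H^T\hat H$. Both squares in $x^TAx=(Sx)^2-(\hat Hx)^2$ lie in $[0,n\|x\|_2^2]$, so the symmetric matrix $A$ has operator norm at most $n$. By (2),

$$\beta^TA\beta\ \ge\ 0\ \ge\ \hat\beta^TA\hat\beta .\tag{7}$$

By (3), $p$ is obtained by normalizing $e^{-\beta^TA\beta/(2\sigma^2)}\hat p$. This function has mass at most one by (7), so

$$p(\beta)\ge e^{-\beta^TA\beta/(2\sigma^2)}\,\hat p(\beta).\tag{8}$$

Together with the right half of (7), this gives

$$2\sigma^2\log\frac{\hat p(\beta)}{p(\beta)}\le\beta^TA\beta-\hat\beta^TA\hat\beta=(\beta-\hat\beta)^TA(\beta+\hat\beta)\le n\,\|\beta-\hat\beta\|_2\,\|\beta+\hat\beta\|_2 .\tag{9}$$

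Under $\hat p$ the last two norms have mean squares $t$ and $t+4\|\hat\beta\|_2^2$. Taking expectations and applying Cauchy–Schwarz yields (4). *QED.*

## B. PROOF OF THEOREM 2

**Proof** The derivation of (9) used only that $\hat H$ is the sign vector of $\hat\beta$, so (9) now holds with $b$ in place of $\hat\beta$. Put $\rho^2=\hat E\|\beta-b\|_2^2=t+\|b-\hat\beta\|_2^2$. Since $\|\beta+b\|_2\le\|\beta-b\|_2+2\|b\|_2$, taking expectations gives

$$2\sigma^2\,\mathrm{KL}(\hat p\,\|\,p)\le n\rho\,(\rho+2\|b\|_2).\tag{10}$$

Completing the square in the exponent of $\hat p$ gives

$$(\beta-b)^TJ(\beta-b)+\sigma^{-2}(\hat H\beta)^2=(\beta-\hat\beta)^T\hat P^{-1}(\beta-\hat\beta)+c_0 ,$$

and setting $\beta=\hat\beta$ shows that $c_0\ge0$. Now set $\beta=b$. Every eigenvalue of $\hat P$ is at most $t$, so

$$t^{-1}\|b-\hat\beta\|_2^2\le(b-\hat\beta)^T\hat P^{-1}(b-\hat\beta)\le\sigma^{-2}\|b\|_1^2 .$$

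Hence $\rho\le\kappa\sqrt t$, and the right side of (10) is at most $n\kappa(\kappa+2\|b\|_2)\max\{t,\sqrt t\}$. *QED.*

## C. REFERENCES

[1] E. J. Candès, J. Romberg, and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information", *IEEE Transactions on Information Theory*, vol. 52, pp. 489–509, 2006.

[2] S. Ji, Y. Xue, and L. Carin, "Bayesian compressive sensing", *IEEE Transactions on Signal Processing*, vol. 56, pp. 2346–2356, 2008.

[3] A. Carmi, P. Gurfil, D. Kanevsky, and B. Ramabhadran, "ABCS: Approximate Bayesian compressed sensing", IBM Research Report RC24816, 2009.

[4] A. Carmi, P. Gurfil, and D. Kanevsky, "Methods for sparse signal recovery using Kalman filtering with embedded pseudo-measurement norms and quasi-norms", *IEEE Transactions on Signal Processing*, vol. 58, pp. 2405–2409, 2010.

[5] D. Kanevsky, A. Carmi, L. Horesh, P. Gurfil, B. Ramabhadran, and T. N. Sainath, "Kalman filtering for compressed sensing", 13th International Conference on Information Fusion, 2010.

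[6] B. Sprungk, "On the local Lipschitz stability of Bayesian inverse problems", *Inverse Problems*, vol. 36, 2020, arXiv:1906.07120.

[7] N. Cvetković and H. C. Lie, "Upper and lower bounds for local Lipschitz stability of Bayesian posteriors", arXiv:2505.23541, 2025.

[8] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer, 1996.
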